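# A SHORT PROOF OF THE OPTIMALITY OF WAVELET THRESHOLDING IN ANISOTROPIC BESOV CLASSES

Claude

*Autonomous unpublished manuscript*

Abstract: Neumann (2000) showed that thresholding in a tensor product wavelet basis attains the minimax rate over anisotropic Besov classes on the unit cube, with no logarithmic loss. We give a short, self-contained proof for the same estimator and the same classes. The analytic part rests on one identity for commuting smoothing operators, which replaces both the extension theorem and the Littlewood-Paley analysis of the original proof. The statistical part reduces to a single series. We also show by an example how the moment condition on the wavelet must be read when the largest degree of smoothness is an integer.

Key words and phrases: Anisotropic Besov class, Gaussian white noise, minimax rate, one-sided kernel, tensor product wavelets, thresholding.

## 1. Introduction

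A function of several variables may be much smoother in some directions than in others, and an estimator that exploits this can escape part of the curse of dimensionality. Neumann and von Sachs (1997) observed that wavelet thresholding does so if the basis contains products of univariate wavelets from different scales. The general result is Theorem 2.2 of Neumann (2000). In any dimension, suitable thresholds give the minimax rate over anisotropic Besov classes, and this rate is governed by the harmonic mean of the directional degrees of smoothness.

The main difficulty is to pass from the definition of the class, by differences inside the cube, to a bound on the wavelet coefficients. Neumann extends the function beyond the cube by a theorem of Besov, Il'in and Nikol'skii (1979), decomposes it into band-limited pieces, and estimates the wavelet projection of each piece. Related bounds have since been obtained by Hochmuth (2002) for bases adapted to the anisotropy. Abry, Clausel, Jaffard, Roux and Vedel (2015) and Schäfer, Ullrich and Vedel (2019) treat the tensor product basis on the whole space, again by Littlewood-Paley theory. Kerkyacharian, Lepski and Picard (2001) and Akakpo (2012) reach the minimax rate with other estimators.

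We stay inside the cube. Near each corner we smooth $f$ by a convolution operator $S_t$ whose kernel points inwards. The kernel is chosen so that the definition of the class gives $\|f-S_tf\|_p\le Ct$ directly. Since convolutions commute,

$$S_tf-S_{2t}f=S_t(f-S_{2t}f)-S_{2t}(f-S_tf).\tag{1.1}$$

Each term on the right is a smooth kernel applied to a small function. Hence the bound on $f-S_tf$ also controls the derivatives of $S_tf$, and Taylor's formula then gives the coefficient bound.

Section 2 states the results. Section 3 compares the argument with earlier ones and credits its ingredients. The proofs are in Section 4, and the two analytic lemmas are in the Appendix.

## 2. Thresholding in a Tensor Product Basis

Let $\Omega=(0,1)^d$. We observe

$$dY(x)=f(x)\,dx+\epsilon\,dW(x),\qquad x\in\Omega,$$

where $W$ is a Brownian sheet and $\epsilon\to0$.

Fix $r_1,\dots,r_d>0$, $1\le p_0,p_1,\dots,p_d,q\le\infty$ and $K>0$. Let $s_i$ be the integer with $s_i<r_i\le s_i+1$. Write $\partial_i$ for the weak derivative in $x_i$ and $\Delta_{i,h}f(x)=f(x+he_i)-f(x)$, and put

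$$w_i(h)=h^{s_i-r_i}\,\big\|\Delta_{i,h}^2\partial_i^{s_i}f\big\|_{L_{p_i}(\{x\in\Omega:\ x_i<1-2h\})}.$$

The anisotropic Besov class $B=B^{\underline r}_{\underline p,q}(K)$ consists of all $f$ with

$$\|f\|_{L_{p_0}(\Omega)}+\sum_{i=1}^d\|w_i\|_{L_q((0,1),\,dh/h)}\le K.$$

Set

$$R=\sum_{i=1}^d\frac1{r_i},\qquad \vartheta=\frac2{R+2},\qquad D=\epsilon^{-2R/(R+2)},$$

and choose integers $j_i^*$ with $2^{j_i^*r_i}\asymp D^{1/R}$. With the notation $|j|=j_1+\cdots+j_d$, we have

$$2^{|j^*|}\asymp D,\qquad \epsilon=D^{-(1/2+1/R)},\qquad \epsilon^2D=\epsilon^{2\vartheta}.\tag{2.1}$$

Throughout, $C$ denotes positive constants that do not depend on $\epsilon$, on $f\in B$, or on any scale or location index.

### 2.1. The lower bound

The benchmark is Theorem 2.1 of Neumann (2000). We include the standard proof so that the optimality statement is complete.

**Theorem 2.1.** *For all small $\epsilon$,*

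$$\inf_{\widehat f}\ \sup_{f\in B}E\|\widehat f-f\|_{L_2}^2\ge C\epsilon^{2\vartheta}.$$

### 2.2. The upper bound

Let $\{\psi_{j,k}:j\ge l-1\}$ be an orthonormal wavelet basis of $L_2(0,1)$, where level $l-1$ holds the scaling functions. We use only the following properties.

**(W1)** For some constant $A$, level $j$ has at most $A2^j$ members. Each satisfies $|\psi_{j,k}|\le A2^{j/2}$ and vanishes outside an open interval $Q_{j,k}\subseteq(0,1)$ of length at most $A2^{-j}$. No point lies in more than $A$ intervals of one level.

**(W2)** For some integer $N>\max_i r_i$, all $\psi_{j,k}$ with $j\ge l$ are orthogonal to the polynomials of degree less than $N$.

The bases of Meyer (1991) and of Cohen, Daubechies and Vial (1993), built from a wavelet with $N$ vanishing moments, have these properties. No smoothness of the wavelets is required.

For $I=(j,k)=(j_1,\dots,j_d;k_1,\dots,k_d)$, let $\psi_I(x)=\prod_i\psi_{j_i,k_i}(x_i)$ and

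$$\theta_I=\int_\Omega f\psi_I\,dx,\qquad \widetilde\theta_I=\int_\Omega\psi_I\,dY=\theta_I+\epsilon\xi_I,\qquad \xi_I\sim N(0,1).$$

Let $\delta(y,\lambda)$ be either the hard rule $y\mathbf 1\{|y|\ge\lambda\}$ or the soft rule $\operatorname{sgn}(y)(|y|-\lambda)_+$. The following bound on its risk is enough for our purpose.

**Lemma 2.1.** *Let $\xi\sim N(0,1)$, $0<p<2$ and $0<c<1/2$. Then, uniformly in $\theta\in\mathbb R$ and $\lambda\ge0$,*

$$E\big(\delta(\theta+\xi,\lambda)-\theta\big)^2\le C\big(\lambda^{2-p}|\theta|^p+e^{-c\lambda^2}\big).$$

For any fixed $\kappa>\sqrt{2\log2}$, Neumann's estimator is

$$\widehat f_\epsilon=\sum_I\delta(\widetilde\theta_I,\lambda_I)\psi_I,\qquad \lambda_I=\epsilon\kappa\sqrt{u(j)},\qquad u(j)=R\max_i\{(j_i-j_i^*)_+\,r_i\}.$$

**Theorem 2.2.** *Assume* (W1), (W2) *and, with $\widetilde p_i=\min\{p_i,2\}$,*

$$\widetilde p_i>(1-\widetilde p_i/2)R,\qquad i=1,\dots,d.\tag{2.2}$$

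*Then $B\subseteq L_2(\Omega)$ and*

$$\sup_{f\in B}E\|\widehat f_\epsilon-f\|_{L_2}^2=O(\epsilon^{2\vartheta}).$$

Condition (2.2) says that $\widetilde p_i(1/2+1/R)>1$ for all $i$. One exponent therefore serves for all directions. We fix $p$ with

$$1\le p<2,\qquad p\le\min\{p_1,\dots,p_d\},\qquad \beta:=p(1/2+1/R)-1>0.\tag{2.3}$$

If the minimum in (2.3) is below 2, we take $p$ equal to it. Otherwise we take $p$ close to 2.

**Remark 1.** (The moment condition) Neumann (2000) assumes vanishing moments up to order $\max_i\lfloor r_i\rfloor$. With the usual integer part, this is (W2). His proof uses the same condition, since the step from his (A.11) to his (A.12) needs a Taylor remainder of order greater than $r_i$. When defining $s_i$, however, he writes $\lfloor r\rfloor$ for the largest integer strictly below $r$. The two readings differ only if $\max_ir_i$ is an integer. The strict one would admit the Haar basis for $r_1=1$, and the theorem would then be false, as the next result shows.

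**Proposition 2.1.** *Let $d=1$, $r_1=1$, $p_0=p_1=2$ and $q=\infty$, and use the Haar basis. Then $\epsilon^{-2\vartheta}E\|\widehat f_\epsilon-f\|_{L_2}^2\to\infty$ for some $f\in B$.*

## 3. Discussion

### 3.1. What has become simpler?

The proof in Neumann (2000) is the only earlier one we know for this estimator and these classes. It uses an extension theorem for Besov spaces, a Littlewood-Paley decomposition, estimates of the wavelet projectors in two frequency ranges, and a risk inequality of Donoho and Johnstone (1994). None of these is needed here. Our proof of Theorem 2.2 uses only Taylor's formula, Parseval's identity and the inequalities of Hölder, Minkowski and Young.

Approximation theory suggests another route, through local polynomial approximation. It needs three separate results:

1. Whitney's inequality, in a form that can be summed over the supports of the wavelets.
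2. Marchaud's inequality, because the class controls differences of order $s_i+2$ while the wavelet may have only $s_i+1$ vanishing moments.
3. An embedding theorem, because $p_0$ may be smaller than $p$.

Identity (1.1) does the work of all three. It bounds derivatives of any order $N>r_i$, whatever order of differences was used. The norm $\|f\|_{L_{p_0}}$ enters only at the coarsest scale, where $L_1$ is enough. The approximations made near different corners never have to be glued together.

### 3.2. Where the ingredients come from

The individual devices are known, and our contribution is their combination into a short proof. The binomial kernel in Lemma A.1 is that of Kerkyacharian, Lepski and Picard (2001), taken with one-sided support. One-sided means on overlapping subdomains belong to the method of Johnen and Scherer (1977); see Dinh Dũng and Ullrich (2011) for boxes. The use of commutativity as in (1.1) is classical in approximation theory (Butzer and Scherer (1972)), and it also underlies formulas (25) and (26) of Goldenshluger and Lepski (2011). The case distinction in Lemma 2.1 is of the kind used by Delyon and Juditsky (1996). Grouping the levels by the direction that maximizes $j_ir_i$ follows Neumann (2000), and Lemma A.2 is the form of his coefficient bound that the theorem needs. The lower bound uses the hypercube method of Bretagnolle and Huber (1979).

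## 4. Proofs

**Proof of Theorem 2.1.** Take $\mu\in C_c^\infty(\Omega)$ with $\|\mu\|_{L_2}=1$, and put $h_i=2^{-j_i^*}$. The $2^{|j^*|}$ functions

$$\mu_k(x)=2^{|j^*|/2}\mu(x_1/h_1-k_1,\dots,x_d/h_d-k_d),\qquad 0\le k_i<2^{j_i^*},$$

are orthonormal and have disjoint supports. Let $f_\sigma=a\epsilon\sum_k\sigma_k\mu_k$ with $\sigma_k=\pm1$. By (2.1), $\epsilon2^{|j^*|/2}\asymp h_i^{r_i}$, so $\|\partial_i^nf_\sigma\|_\infty\le Cah_i^{r_i-n}$ for $0\le n\le s_i+2$. Hence

$$w_i(h)\le Ca\,(h/h_i)^{s_i-r_i}\min\{1,(h/h_i)^2\}.$$

Since $0<r_i-s_i\le1$, every $f_\sigma$ lies in $B$ if the constant $a>0$ is small enough.

Now let the signs be independent and uniform. The data consist of the variables $Z_k=\epsilon^{-1}\int\mu_k\,dY=a\sigma_k+\xi_k$, with independent standard normal $\xi_k$, and of noise independent of $(\sigma,Z)$. By Bessel's inequality, every estimator has average risk at least $a^2\epsilon^2\sum_kE\operatorname{Var}(\sigma_k\mid Z_k)$. Each summand is the same positive number, depending only on $a$. The bound is therefore of order $\epsilon^2D=\epsilon^{2\vartheta}$. ∎

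**Proof of Lemma 2.1.** Let $X=|\delta(\theta+\xi,\lambda)-\theta|$, and fix $b$ with $\sqrt{2c}<b<1$. For both rules, $X\le|\xi|+\lambda$.

Suppose that $|\xi|<b\lambda$. Then $X\le2\lambda$, and $X=|\theta|$ if $|\theta|\le(1-b)\lambda$. Thus $X^2\le C\min\{\lambda^2,\theta^2\}\le C\lambda^{2-p}|\theta|^p$.

If $|\xi|\ge b\lambda$, then $X\le(1+1/b)|\xi|$. Since $c/b^2<1/2$,

$$E\big[\xi^2\mathbf 1\{|\xi|\ge b\lambda\}\big]\le e^{-c\lambda^2}E\big[\xi^2e^{c\xi^2/b^2}\big]=Ce^{-c\lambda^2}.\qquad∎$$

**Proof of Theorem 2.2.** By Lemma A.1, $f\in L_2(\Omega)$, so the risk is the sum of the risks of the coefficients. For $n\ge0$, let $\mathcal J_n=\{j:\lceil u(j)\rceil=n\}$.

Every $j\in\mathcal J_n$ satisfies $j_i\le j_i^*+n/(Rr_i)$ for all $i$. Summing a geometric series in each coordinate gives, for fixed $a>0$,

$$\sum_{j\in\mathcal J_n}2^{a|j|}\le C(D2^n)^a.\tag{4.1}$$

In particular, the levels in $\mathcal J_n$ carry at most $CD2^n$ coefficients.

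If $j\in\mathcal J_n$ and $n\ge1$, then $j_i>j_i^*+(n-1)/(Rr_i)$ for some $i$, and so $2^{-j_ir_i}\le C(D2^n)^{-1/R}$. For small $\epsilon$, Lemma A.2 applies in this direction. Using (4.1) with $a=1-p/2$, and $\epsilon^{-p}=D^{1+\beta}$, we get

$$\sum_{j\in\mathcal J_n}\sum_k|\theta_I/\epsilon|^p\le CD^{1+\beta}(D2^n)^{1-p/2-p/R}=CD2^{-\beta n}.\tag{4.2}$$

Choose $c<1/2$ with $c\kappa^2>\log2$. On $\mathcal J_n$ we have $\kappa^2(n-1)\le(\lambda_I/\epsilon)^2\le\kappa^2n$. We apply Lemma 2.1 to $\theta_I/\epsilon$ and $\lambda_I/\epsilon$, noting that its first term vanishes for $n=0$. This gives

$$E\|\widehat f_\epsilon-f\|_{L_2}^2\le C\epsilon^2D\sum_{n\ge0}\big(n2^{-\beta n}+2^ne^{-c\kappa^2n}\big)\le C\epsilon^{2\vartheta}.\qquad∎$$

**Proof of Proposition 2.1.** Consider Takagi's function $T=\sum_{\nu\ge0}T_\nu$, where $T_\nu(x)=\operatorname{dist}(x,2^{-\nu}\mathbb Z)$. The function $\Delta_h^2T_\nu$ is bounded by $2\min\{h,2^{-\nu}\}$. On $(0,1-2h)$ it vanishes outside a set of measure at most $2^{\nu+2}h$. Therefore

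$$\|\Delta_h^2T\|_{L_2}\le C\sum_{2^\nu h\le1}h(2^\nu h)^{1/2}+C\sum_{2^\nu h>1}2^{-\nu}\le Ch,$$

and $f=aT\in B$ for small $a>0$.

On a dyadic interval of length $2^{-j}$, the $T_\nu$ with $\nu\ge j$ are symmetric about the midpoint and do not contribute to the Haar coefficient. Those with $\nu<j$ are linear with slopes $\sigma_\nu=\pm1$, and each pattern of signs occurs on exactly one interval. Thus

$$|\theta_{j,k}|=\tfrac a4\,2^{-3j/2}\,|\sigma_0+\cdots+\sigma_{j-1}|.$$

By the central limit theorem, the last factor exceeds $\sqrt j/2$ for at least half of the $k$ when $j$ is large.

Fix $n\ge1$ and take $j=j_1^*+n$. Since $2^{-3j_1^*/2}\asymp\epsilon$, these coefficients satisfy $|\theta_{j,k}|/\epsilon\to\infty$ uniformly, while their threshold is $\epsilon\kappa\sqrt n$. The risk of each, divided by $\epsilon^2$, tends to $1$ for the hard rule and to $1+\kappa^2n$ for the soft rule. Hence

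$$\liminf_{\epsilon\to0}\ (\epsilon^22^{j_1^*})^{-1}E\|\widehat f_\epsilon-f\|_{L_2}^2\ge2^{n-1}.$$

As $n$ is arbitrary and $\epsilon^22^{j_1^*}\asymp\epsilon^{2\vartheta}$, the assertion follows. ∎

## Appendix

Here $f\in B$, $p$ satisfies (2.3), and (W1) and (W2) hold. A *corner cube* is a product of $d$ intervals, each equal to $(0,2/3)$ or $(1/3,1)$. Every open segment in $\Omega$ that is parallel to an axis and has length at most $1/3$ lies in one of the $2^d$ corner cubes.

**Lemma A.1.** *For every corner cube $U$ and every $0<t\le1$, there is a smooth function $f_{U,t}$ with*

$$\|f-f_{U,t}\|_{L_p(U)}\le Ct,\qquad \|\partial_i^Nf_{U,t}\|_{L_p(U)}\le Ct^{1-N/r_i},\quad i=1,\dots,d.$$

*Moreover, $f\in L_2(\Omega)$.*

**Proof.** The class $B$ is invariant under the reflections $x_i\mapsto1-x_i$, so we may take $U=(0,2/3)^d$. Put $V=(0,5/6)^d$, $t_i=t^{1/r_i}$ and $m=N+1$, so that $m\ge s_i+2$. Set $f=0$ outside $\Omega$.

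*The operator.* Fix a smooth probability density $\rho$ with compact support in $(0,1/(6m))$. For $g\in L_1(\mathbb R^d)$, define

$$S_{i,t}g=g-(-1)^m\int\Delta_{i,t_iv}^mg\ \rho(v)\,dv.$$

Expanding the difference shows that $S_{i,t}g(x)=\int g(x+t_ive_i)H(v)\,dv$, where

$$H(v)=\sum_{\nu=1}^m(-1)^{\nu+1}\binom m\nu\frac1\nu\,\rho\Big(\frac v\nu\Big)$$

is smooth and supported in $(0,1/6)$. Let $S_t=S_{1,t}\cdots S_{d,t}$ and $f_{U,t}=S_tf$.

The kernel of $S_t$ is $\prod_it_i^{-1}H(y_i/t_i)$, with $\prod_it_i=t^R$. On $U$, the function $S_tg$ depends only on the values of $g$ in $V$. Young's inequality therefore gives

$$\|\partial_i^NS_tg\|_{L_p(U)}\le Ct^{-N/r_i}\|g\|_{L_p(V)},\qquad \|S_tg\|_{L_2(U)}\le Ct^{-R(1/p-1/2)}\|g\|_{L_p(V)}.\tag{A.1}$$

*The error.* Let $V_i=\{x\in\Omega:x_i<5/6\}$ and $0<h<1/(6m)$. The operator $\Delta_{i,h}^{s_i}$ is $h^{s_i}$ times an average of translates of $\partial_i^{s_i}$. Thus $\Delta_{i,h}^mf$ is a combination of translates of $h^{s_i}\Delta_{i,h}^2\partial_i^{s_i}f$, with total absolute weight at most $2^m$ and shifts in $[0,(m-2)h]$. Since $5/6+(m-2)h<1-2h$ and $p\le p_i$,

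$$\|\Delta_{i,h}^mf\|_{L_p(V_i)}\le2^mh^{r_i}w_i(h).$$

By Minkowski's inequality, and Hölder's inequality for the dilation invariant measure $dv/v$,

$$\|f-S_{i,t}f\|_{L_p(V_i)}\le2^mt\int w_i(t_iv)\,v^{r_i+1}\rho(v)\,\frac{dv}v\le Ct.$$

Now $f-S_tf=\sum_iS_{1,t}\cdots S_{i-1,t}(f-S_{i,t}f)$, and $S_{1,t}\cdots S_{i-1,t}$ maps $L_p(V_i)$ to $L_p(V)$ with norm at most $\|H\|_1^{i-1}$. Hence

$$\|f-S_tf\|_{L_p(V)}\le Ct.\tag{A.2}$$

*The derivatives.* Insert (A.1) and (A.2) into identity (1.1). For $t\le1/2$ this gives

$$\|\partial_i^N(S_tf-S_{2t}f)\|_{L_p(U)}\le Ct^{1-N/r_i},\qquad \|S_tf-S_{2t}f\|_{L_2(U)}\le Ct^{R\beta/p}.\tag{A.3}$$

For $1/2<\tau\le1$ we have $\|\partial_i^NS_\tau f\|_\infty\le C\|f\|_{L_1}\le C$. Sum the first bound in (A.3) over $t,2t,4t,\dots$ until such a $\tau$ is reached. Because $N>r_i$, the series is geometric and is dominated by its first term. This proves the bound on $\partial_i^NS_tf$.

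Since $\beta>0$, the second bound in (A.3) shows that $S_{2^{-n}}f$ converges in $L_2(U)$. By (A.2) the limit is $f$. The corner cubes cover $\Omega$, so $f\in L_2(\Omega)$. ∎

**Lemma A.2.** *There is a constant $l_0$ such that, for all $j$ and all $i$ with $j_i\ge l_0$,*

$$\sum_k|\theta_I|^p\le C\,2^{-j_ir_ip}\,2^{|j|(1-p/2)}.$$

**Proof.** Choose $l_0\ge\max\{l,0\}$ with $A2^{-l_0}\le1/3$. Put $t=2^{-j_ir_i}$ and, summing over the corner cubes,

$$F=\sum_U\mathbf 1_U\big(|f-f_{U,t}|+2^{-j_iN}|\partial_i^Nf_{U,t}|\big).$$

By Lemma A.1, $\|F\|_{L_p(\Omega)}\le Ct$.

The function $\psi_I$ vanishes outside the box $Q_I=\prod_\nu Q_{j_\nu,k_\nu}$. Fixing all variables except $x_i$ cuts a segment $L$ out of this box, and $L$ lies in some corner cube $U$. Let $P$ be the Taylor polynomial of $f_{U,t}$ in $x_i$, of degree $N-1$, at an endpoint of $L$. Then $|f_{U,t}-P|\le|L|^{N-1}\int_L|\partial_i^Nf_{U,t}|\,dx_i$ on $L$, where $|L|\le A2^{-j_i}$. By (W2) and (W1),

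$$\Big|\int_Lf\psi_I\,dx_i\Big|=\Big|\int_L(f-P)\psi_I\,dx_i\Big|\le C2^{|j|/2}\int_LF\,dx_i.$$

Integrate over the other variables and apply Hölder's inequality, using $|Q_I|\le C2^{-|j|}$. This yields

$$|\theta_I|^p\le C2^{|j|(1-p/2)}\int_{Q_I}F^p\,dx.$$

No point lies in more than $A^d$ boxes of level $j$, so summing over $k$ completes the proof. ∎
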